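\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tbX}{\tilde{\boldsymbol{X}}}
\newcommand{\tbY}{\tilde{\boldsymbol{Y}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dsh}{D_{\mathrm{sh}}}
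\allowdisplaybreaks

\begin{document}
\title{On the Uncomputability of the Optimal Distortion\\
in Robust Slepian--Wolf Coding without Excess Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated finite-alphabet memoryless sources are encoded separately and recovered losslessly by a joint decoder. If one bit-stream is lost, the other should still describe its own source with small distortion. We ask how small the sum of the two side distortions can be when the sum rate is held at the Slepian--Wolf minimum, $H(X,Y)$. For identical sources this is multiple description coding without excess rate, for which Ahlswede found a single-letter formula.

Our main result is that no computable formula covers general sources: no algorithm takes a rational joint distribution and rational distortion measures, on arbitrary finite alphabets, and approximates this distortion to a requested accuracy. The proof uses $\mathrm{MIP}^*=\mathrm{RE}$, and the common part of the hard sources is one biased bit. For strictly positive distributions, we show that no algorithm approximates the excess rate needed for a given distortion within any constant factor. We also prove a single-letter lower bound on the distortion without excess rate. It is tight if one source is a function of the other, or if the sources share an independent component of sufficiently large entropy that the distortion measures ignore. Finally, for doubly symmetric binary sources with crossover probability in $(0,1/2)$ and Hamming distortion, an explicit three-letter scheme without excess rate beats all single-letter test channels.

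\medskip\noindent
{\bf Index Terms:} Slepian--Wolf coding, robust distributed source coding, multiple descriptions, random binning, single-letter characterization, undecidability.
\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW} showed that two correlated memoryless sources can be compressed separately at the sum rate $H(X,Y)$ of a joint encoder. The usual proof, by uniform random binning, produces a fragile system. When an encoder works below the entropy of its own source, its bin index says essentially nothing about individual symbols, and so it is useless if the other bit-stream is lost.

Merhav \cite{Mer} proposed to draw the bins from \emph{random-binning channels} (RBCs), which keep each bin correlated with its source vector. The bin then doubles as a lossy reconstruction. He formulated the trade-off between distortions and exponents for two encoders, and remarked that the distortion constraints might raise the required rates. He then analyzed the case where one source is known to the decoder, which belongs to the setting of Heegard and Berger \cite{HB} and Kaspi \cite{Kas}. With two active encoders, there is a question that precedes any study of exponents: \emph{how much robustness is available at no cost in rate?} We denote by $D(0)$ the least sum of the two side distortions that is compatible with lossless joint decoding at sum rate $H(X,Y)$.

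There is good reason to expect a simple answer. For $X=Y$, this is the multiple description problem without excess rate. Berger and Zhang \cite{BZ} solved its binary version, and Ahlswede \cite{Ahl} proved that the single-letter region of El Gamal and Cover \cite{EC} is always tight in this regime. For distinct sources, the problem is a case of robust distributed source coding \cite{IPRP,CB}. Chen and Berger \cite{CB} gave a single-letter inner bound for that model, and further schemes appear in \cite{Pad,EDC}. We know of no counterpart of Ahlswede's theorem for general pairs of sources.

We show that no computable counterpart exists, and we identify two classes of sources to which the theorem does extend.
\begin{enumerate}
\item No algorithm approximates $D(0)$ for all finite sources and distortion measures with rational entries (Theorem \ref{main}). The hard sources share one biased bit. For strictly positive $P_{XY}$, no algorithm approximates the excess rate needed for a given distortion, even within a constant factor.
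\item A single-letter lower bound on $D(0)$ holds for all sources (Theorem \ref{single}). It is tight when $Y$ is a function of $X$. It is also tight when the sources share a sufficiently rich independent component that the distortion measures ignore.
\item Single-letter test channels, on which both RBCs and the Chen--Berger bound are based, are suboptimal for $D(0)$ already for doubly symmetric binary sources under Hamming distortion, at every crossover probability in $(0,1/2)$ (Proposition \ref{binary}).
\end{enumerate}

Undecidability is known for other problems of Shannon theory, including channels with memory \cite{EPG} and network coding \cite{Li}. The closest work is that of Wydaeghe \cite{Wyd}, who also surveys recent results on discrete relay and interference channels. He uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} to show that the capacities of Gaussian networks are uncomputable. His construction places senders at the vertices of a graph, and the links force their signal subspaces to be orthogonal. We start from the same kind of subspace problem, which goes back to quantum independent set games \cite{MRV,MSS}.

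Our setting poses two different difficulties. First, there are only two encoders, and only one constraint couples them: their outputs must be independent. We place the whole graph in one distortion measure, where it acts through a second-order perturbation of a single subspace. Second, the excess rate must be exactly zero, whereas quantizing a Gaussian construction leaves some dependence. We remove that dependence with a small amount of common randomness, which does not depend on the unknown dimension of the subspaces.

Section \ref{notation} fixes notation and Section \ref{setting} defines the problem. Section \ref{hard} presents the main theorem and its construction. Section \ref{easy} treats the solvable cases and the binary example. The proofs are in Section \ref{proofs}.

\section{Notation Conventions}\label{notation}

Sequences of length $n$ are written in bold face, as in $\bX=(X_1,\dots,X_n)$. Logarithms are natural, $h$ is the binary entropy function, and $\TV$ is the total variation distance. The Markov chain $U\to X\to Y\to V$ means that $U$ is drawn from $X$, and $V$ from $Y$, with independent randomization.

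Matrices are real, and projections are orthogonal projections. We write $\preceq$ for the semidefinite order, $[M,N]=MN-NM$, and $\|M\|_{\rm op}$ for the operator norm. A sequence of $n$ letters from $\R^\nu$ is viewed as a vector in $\R^\nu\otimes\R^n$. Matrices on this space are $\nu\times\nu$ arrays of $n\times n$ blocks, and a $\nu\times\nu$ matrix $M$ acts on it as $M\otimes I_n$. For matrices of size either $n$ or $\nu n$, we put
\[
\tau(M)=\frac{\tr M}{n},\qquad \langle M,N\rangle=\tau(M^TN),\qquad \|M\|=\langle M,M\rangle^{1/2}.
\]
Thus $\|M\|\le\sqrt\nu\,\|M\|_{\rm op}$. For vectors, $|x|$ is the Euclidean norm and $|x|_A^2=x^TAx$.

In Lemmas \ref{subspace}--\ref{simulate} and in the proof of Theorem \ref{main}, the constants in $O(\cdot)$, and the thresholds implied by ``small'' and ``large,'' depend only on $\nu$ and can be computed from it. In particular, they do not depend on $n$.

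\section{Problem Setting and Objectives}\label{setting}

An \emph{instance} consists of a distribution $P_{XY}$ and two distortion measures, $d_X:\mathcal X\times\cU\to[0,\infty)$ and $d_Y:\mathcal Y\times\cV\to[0,\infty)$, on finite alphabets. It is \emph{rational} if all probabilities and distortion values are rational. The pairs $(X_i,Y_i)$ are i.i.d.\ according to $P_{XY}$.

A code of length $n$ has two encoders, $f:\mathcal X^n\to\mathcal M_X$ and $g:\mathcal Y^n\to\mathcal M_Y$, and three decoders. The joint decoder estimates $(\bX,\bY)$ from both messages. One side decoder maps $f(\bX)$ to $\bU\in\cU^n$, and the other maps $g(\bY)$ to $\bV\in\cV^n$. The sum rate is $\frac1n\ln(|\mathcal M_X||\mathcal M_Y|)$, and the distortion is
\begin{equation}
\bar d=\frac1n\sum_{i=1}^n\E\{d_X(X_i,U_i)+d_Y(Y_i,V_i)\}.
\end{equation}

For an \emph{excess rate} $r\ge0$, consider sequences of codes with $n\to\infty$, vanishing joint decoding error probability, and limiting sum rate at most $H(X,Y)+r$. Let $D(r)$ be the infimum of $\limsup\bar d$ over these sequences. Our main object is $D(0)$. Nothing is lost by adding the two distortions: the achievable pairs of distortions form a convex set, whose supporting lines are found by rescaling $d_X$ and $d_Y$.

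We call $Z$ a \emph{spare component} if $X=(X',Z)$ and $Y=(Y',Z)$, where $Z$ is independent of $(X',Y')$ and neither distortion measure depends on $Z$. The joint decoder must still recover it.

\section{Uncomputability of the Optimal Distortion}\label{hard}

We first remove the joint decoder from the problem. Call $(\bU,\bV)\in\cU^n\times\cV^n$ a \emph{local pair of order $n$} if $\bU\to\bX\to\bY\to\bV$. The next two lemmas are standard in nature.

\begin{lemma}\label{multi}
For every instance and every $r\ge0$,
\[
D(r)=\lim_{\delta\downarrow0}\ \inf\{\bar d:\ n\ge1,\ (\bU,\bV)\text{ is a local pair of order }n,\ I(\bU;\bV)\le n(r+\delta)\}.
\]
The value is unchanged if $\bU$ and $\bV$ must be deterministic functions of $\bX$ and $\bY$, respectively.
\end{lemma}

\begin{lemma}\label{spare}
Let $Z$ be a spare component, and let $W$ take countably many values, with $H(W)<H(Z)$. Let $\bW$ consist of $n$ independent copies of $W$, independent of the sources. If $\bU\to(\bX',\bW)\to(\bY',\bW)\to\bV$ and $\bU$ is independent of $\bV$, then $D(0)\le\bar d$.
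\end{lemma}

By Lemma \ref{multi}, $D(0)$ is the least distortion with which two terminals, acting separately, can make their sequences asymptotically independent. Our main result is the following.

\begin{theorem}\label{main}
There is an algorithm that, given a Turing machine and an integer $\beta\ge2$, outputs rational numbers $D^*$, $\Delta>0$ and $r>0$, and two rational instances, with the following properties.
\begin{enumerate}
\item[(a)] The first instance has a binary spare component $Z$ with $H(Z)<2r/\beta$, and $P_{X'Y'}$ is strictly positive. If the machine halts on empty input, then $D(0)\le D^*$. Otherwise,
\[
D(0)\ge D(r)\ge D^*+\Delta .
\]
\item[(b)] The second instance is the first with $Z$ deleted, so its distribution is strictly positive. If the machine halts on empty input, then $D(r/\beta)\le D^*$. Otherwise, $D(r)\ge D^*+\Delta$.
\end{enumerate}
\end{theorem}

Since halting is undecidable, we obtain at once:

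\begin{corollary}\label{cor}
No algorithm, given a rational instance and a rational $\delta>0$, always returns $D(0)$ to within $\delta$. No algorithm, given a rational instance with strictly positive $P_{XY}$ and a rational $D^*$, always returns $\inf\{r:D(r)\le D^*\}$ to within a fixed multiplicative factor.
\end{corollary}

This excludes single-letter formulas of the usual kind for $D(0)$. Such a formula optimizes a rational combination of entropies and expected distortions, under Markov and independence constraints, over auxiliary variables with computably bounded alphabets. The constraints are polynomial, so Tarski's procedure finds the cells of a fine grid that meet the feasible set, and the optimum can be approximated. Moreover, no valid family of converse bounds that a program can enumerate is tight for all rational instances, since it would enumerate the non-halting machines.

The alphabets in Theorem \ref{main} grow with the machine, and the distortion measures are quadratic forms. We make no claim about fixed alphabets or Hamming distortion. For strictly positive sources, part (b) involves a positive excess rate, and the computability of $D(0)$ itself remains open.

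The proof has four steps. The first supplies a hard problem. For a simple graph $\Gamma$ on $\{1,\dots,\nu\}$, define
\begin{equation}\label{Phi}
\Phi(P_1,\dots,P_\nu)=\sum_j\tau(P_j)-\sum_{j\sim k}\tau(P_jP_k),\qquad \alpha(\Gamma)=\sup\Phi .
\end{equation}
The second sum is over \emph{ordered} pairs of adjacent vertices. The supremum is over all $n$ and all $n\times n$ matrices with $0\preceq P_j\preceq I$. Since $\Phi$ is affine in each $P_j$, projections suffice. Clearly $0\le\alpha(\Gamma)\le\nu$. The following consequence of $\mathrm{MIP}^*=\mathrm{RE}$ is a variant of the reductions in \cite{MRV,MSS,Wyd}.

\begin{lemma}\label{graph}
From a Turing machine one can compute a graph $\Gamma$, an integer $\alpha_0$ and a rational $\kappa>0$, such that $\alpha(\Gamma)=\alpha_0$ if the machine halts on empty input, and $\alpha(\Gamma)\le\alpha_0-\kappa$ otherwise.
\end{lemma}

The second step replaces all the edges by one orthogonality constraint. Define $\nu\times\nu$ matrices by
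\[
\Theta=\operatorname{diag}(1,2,\dots,\nu),\qquad \Lambda=\operatorname{diag}(2-2\deg j),\qquad
\Omega_{jk}=\begin{cases}\operatorname{sgn}(j-k)&j\sim k\\0&\text{otherwise.}\end{cases}
\]
Note that $[\Theta,\Omega]$ is symmetric. For a small rational $\eps>0$, put
\begin{equation}\label{data}
\Sigma=I+\eps^3\Theta,\qquad A=\Theta+2\eps^4[\Theta,\Omega]+\eps^5\Lambda,\qquad B=\Theta,\qquad \rho=\eps^{12}.
\end{equation}
We take $\eps$ so small that $A\succeq0$, $\Sigma\preceq2I$ and $\rho\le1/(16\nu)$. Finally, let
\begin{equation}
D_\Gamma=\tr A-2\eps^5\alpha(\Gamma).
\end{equation}

\begin{lemma}\label{subspace}
For every $n$ and all $\nu n\times\nu n$ matrices with $0\preceq K,L\preceq I$,
\[
\tau(A(I-K))+\tau(B(I-L))\ge D_\Gamma-O\big(\eps^6+\|K\Sigma L\|^{1/2}\big).
\]
For some $n$, there are projections $K,L$ with $K\Sigma L=0$ for which the left side is at most $D_\Gamma+O(\eps^6)$.
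\end{lemma}

The third step gives this problem a statistical meaning. Let $\tX$ and $\tY$ be jointly Gaussian standard vectors in $\R^\nu$ with $\E\{\tX\tY^T\}=\rho\Sigma$, and let $(\tbX,\tbY)$ consist of $n$ independent copies. For projections $K$ and $L$, the estimates $K\tbX$ and $L\tbY$ are independent exactly when $K\Sigma L=0$, and the left side in Lemma \ref{subspace} is their distortion. Because $\rho$ is very small, nonlinear estimates do essentially no better.

\begin{lemma}\label{gauss}
If $\bU\to\tbX\to\tbY\to\bV$, where $\bU$ and $\bV$ take finitely many values in $\R^{\nu n}$, then
\[
\frac1n\E\big\{|\tbX-\bU|_A^2+|\tbY-\bV|_B^2\big\}\ge D_\Gamma-O\Big(\eps^6+\rho^{-1/2}\big[I(\bU;\bV)/n\big]^{1/4}\Big).
\]
\end{lemma}

The last step passes to finite alphabets. We say that a pair of random vectors $(S,S')$ \emph{$\eta$-simulates} a pair $(T,T')$ if there are a countably valued $W$, independent of $(S,S')$, and a copy of $(T,T')$, such that
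\[
T\to(S,W)\to(S',W)\to T',\qquad H(W)\le\eta,\qquad \E\{|S-T|^2+|S'-T'|^2\}\le\eta .
\]
The law of $(T,T')$ must be reproduced exactly. For an integer $\ell$, let $\cG=\ell^{-2}\mathbb Z^\nu\cap[-\ell,\ell)^\nu$.

\begin{lemma}\label{simulate}
For every large $\ell$, one can compute a strictly positive rational distribution $P_{X'Y'}$ on $\cG\times\cG$ such that each of $(X',Y')$ and $(\tX,\tY)$ $O(\ell^{-1/2})$-simulates the other.
\end{lemma}

The source in Theorem \ref{main}(a) is $(X',Y')$, together with a spare bit that supplies $W$.

\section{Solvable Cases and a Binary Example}\label{easy}

The encoders of Theorem \ref{main}(a) have very little common randomness. When they have enough, the problem has a single-letter solution. Define
\begin{equation}\label{Dsh}
\Dsh=\min\E\{d_X(X,U)+d_Y(Y,V)\},
\end{equation}
where the minimum is over finite $W$ independent of $(X,Y)$, and over functions $U=a(X,W)$ and $V=b(Y,W)$ such that $U$ and $V$ are independent. Without the last constraint, the possible laws of $(X,Y,U,V)$ form a polytope $\mathcal L$, generated by the pairs of deterministic maps. Hence the minimum is attained, and it is computable for rational instances.

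\begin{theorem}\label{single}
For every instance, $D(0)\ge\Dsh$. Equality holds in each of the following cases:
\begin{enumerate}
\item[(i)] $Y$ is a function of $X$;
\item[(ii)] there is a spare component $Z$ with $H(Z)>\ln(|\cU||\cV|)$.
\end{enumerate}
\end{theorem}

When $X=Y$, every channel $P_{UV|X}$ can be realized in $\mathcal L$, and case (i) gives Ahlswede's distortion region for a lossless central decoder. Case (ii) shows that every instance of Theorem \ref{main}(a) becomes solvable if its spare bit is replaced by a large enough spare component.

Now let $D_n$ be the least distortion of a local pair of order $n$ with $\bU$ independent of $\bV$. Then $D(0)\le D_n$. The value $D_1$ is what the Chen--Berger bound gives at zero excess rate. Time sharing does not lower it, since each component must itself have zero excess rate. The same restriction applies to RBCs with test channels $Q_{U|X}$ and $Q_{V|Y}$: the exponent $\boldsymbol E_3$ of \cite[Corollary 1]{Mer} is positive only if $H(U,V)>H(X,Y)$, and then the sum rate $H(U)+H(V)$ exceeds $H(X,Y)+I(U;V)$.

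Each $D_n$ is computable, so by Corollary \ref{cor} no computable choice of $n$ approximates $D(0)$ for all instances. Order one fails even in the simplest example.

\begin{proposition}\label{binary}
Let $X$ and $Y$ be uniform on $\{-1,+1\}$, with $\E\{XY\}=\lambda\in(0,1)$, and let both distortion measures be Hamming. Then
\[
D(0)\le D_3\le\frac5{12}+\frac{\lambda^2}{6(1+\lambda^2)}<\frac12=D_1 .
\]
\end{proposition}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemmas \ref{multi} and \ref{spare}}

For the converse part of Lemma \ref{multi}, Fano's inequality and data processing give
\[
\ln(|\mathcal M_X||\mathcal M_Y|)\ge H(f(\bX),g(\bY))+I(f(\bX);g(\bY))\ge nH(X,Y)-o(n)+I(\bU;\bV).
\]
The outputs of the side decoders form a deterministic local pair, as required.

The direct part is the scheme of \cite[Theorem 1]{CB}, applied to blocks. Fix a local pair of order $n$, and regard $n$-blocks as letters. The encoders cover $m$ such letters by codebooks of rates $I(\bX;\bU)+o(1)$ and $I(\bY;\bV)+o(1)$, and send the indices. By the Markov lemma, the sources and codewords are jointly typical with probability tending to one as $m\to\infty$. Thus the distortion tends to $\bar d$, and the conditional entropy of the sources given the codewords is at most $m[H(\bX,\bY|\bU,\bV)+o(1)]$. A Slepian--Wolf code over many repetitions, with the codewords as decoder side information, completes the lossless description. The total rate per $n$-block can thus be made to approach
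\[
I(\bX;\bU)+I(\bY;\bV)+H(\bX,\bY|\bU,\bV)=nH(X,Y)+I(\bU;\bV).
\]
A diagonal argument over $\delta$ completes the proof of Lemma \ref{multi}.

For Lemma \ref{spare}, repeat the given scheme independently $m$ times. Since $H(W)<H(Z)$, some function of $Z^{nm}$ has a law within $o(1)$ of that of $W^{nm}$ in total variation \cite[Section 2.1]{Han}. Both terminals use this function in place of $W^{nm}$. This produces a local pair, and changes the joint law of $X'^{\,nm}$, $Y'^{\,nm}$ and the reconstructions by $o(1)$. The distortion therefore changes by $o(1)$. The reconstructions take $e^{O(m)}$ values, so their mutual information, formerly zero, is $o(m)$. Now apply Lemma \ref{multi}.

\subsection{Proof of Lemma \ref{graph}}

We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY} in the following form; see \cite[Theorem 5 and the discussion after it]{Wyd}. From a Turing machine one can compute a game with disjoint finite question sets $\cQ_1,\cQ_2$, a finite answer set $\cA$, a distribution $\pi$ on $\cQ_1\times\cQ_2$, and a list of losing quadruples $(q,a,q',a')$ with $\pi(q,q')>0$. Writing $\cQ=\cQ_1\cup\cQ_2$, the game has these properties.
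\begin{itemize}
\item If the machine halts, there are real projections $P_{qa}$ of some finite size, with $\sum_aP_{qa}=I$ for all $q\in\cQ$, and $P_{qa}P_{q'a'}=0$ for every losing quadruple.
\item Otherwise, for every $n$ and all $n\times n$ matrices $E_{qa}\succeq0$ with $\sum_aE_{qa}=I$,
\begin{equation}\label{lose}
\sum_{\text{losing}}\pi(q,q')\,\tau(E_{qa}E_{q'a'})\ge\tfrac12 .
\end{equation}
\end{itemize}
The second property is soundness of the game against a maximally entangled state.

Let $\Gamma$ have vertex set $\cQ\times\cA$. Join distinct vertices with the same question, and join pairs that form a losing quadruple. For projections $P_{qa}$, with $S_q=\sum_aP_{qa}$,
\[
\Phi=|\cQ|-\sum_q\|S_q-I\|^2-2\sum_{\text{losing}}\tau(P_{qa}P_{q'a'}).
\]
Hence $\alpha(\Gamma)\le\alpha_0:=|\cQ|$, with equality if the machine halts.

Let $\kappa=1/(256|\cA|^4)$, and suppose that $\Phi>\alpha_0-\kappa$. Then $\|S_q-I\|\le\sqrt\kappa$, and each losing term is at most $\kappa$. Obtain $T_q$ by applying the function $s\mapsto\min\{1,s^{-1/2}\}$ to $S_q$. Put $E_{qa}=T_qP_{qa}T_q$, and add the positive part $(I-S_q)_+$ to one of these matrices for each $q$. Then $\sum_aE_{qa}=I$.

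Both $\|I-T_q\|$ and $\|(I-S_q)_+\|$ are at most $\sqrt\kappa$, so $\|E_{qa}-P_{qa}\|\le3\sqrt\kappa$. Each losing quadruple therefore has $\tau(E_{qa}E_{q'a'})\le\kappa+6\sqrt\kappa\le7\sqrt\kappa$. The left side of (\ref{lose}) is then at most $7|\cA|^2\sqrt\kappa=7/16$, and so the machine halts.

\subsection{Proof of Lemma \ref{subspace}}

\emph{Reduction to one projection.} For a projection $\Pi$, let $\Pi'$ be the projection onto the range of $\Sigma\Pi$. Then $\Pi\Sigma(I-\Pi')=0$. Write $\Pi=JJ^T$ with $J^TJ=I$. Expanding in operator norm,
\begin{equation}\label{Piprime}
\Pi'=\Sigma J(J^T\Sigma^2J)^{-1}J^T\Sigma=\Pi+\eps^3(\Theta\Pi+\Pi\Theta-2\Pi\Theta\Pi)+O(\eps^6).
\end{equation}
(The first-order term is that of Brockett's double-bracket flow \cite{Bro}.) Since $\|[\Theta,\Pi]\|^2=2\tau(\Theta^2\Pi)-2\tau(\Theta\Pi\Theta\Pi)$, we get
\[
\tau(\Theta\Pi')=\tau(\Theta\Pi)+\eps^3\|[\Theta,\Pi]\|^2+O(\eps^6).
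\]
Also $\tau([\Theta,\Omega]\Pi)=\langle\Omega,[\Theta,\Pi]\rangle$. By (\ref{data}), therefore,
\begin{equation}\label{toF}
\tau(A(I-\Pi))+\tau(B\Pi')=\tr A-\eps^3F(\Pi)+O(\eps^6),
\end{equation}
where
\[
F(\Pi)=-\|[\Theta,\Pi]\|^2+2\eps\langle\Omega,[\Theta,\Pi]\rangle+\eps^2\tau(\Lambda\Pi).
\]

\emph{Evaluation of $\sup F$.} We claim that
\begin{equation}\label{supF}
\sup_{n,\Pi}F(\Pi)=2\eps^2\alpha(\Gamma)+O(\eps^3).
\end{equation}
The map $\mathcal D:M\mapsto[M,\Pi]$ is self-adjoint, and $\mathcal D^3=\mathcal D$ because $\Pi$ is a projection. Hence $\langle\Omega,\mathcal D\Theta\rangle=\langle\mathcal D^2\Omega,\mathcal D\Theta\rangle$ and $\|\mathcal D^2\Omega\|=\|\mathcal D\Omega\|$. Completing the square gives
\begin{equation}\label{square}
F(\Pi)=\eps^2\Psi(\Pi)-\big\|[\Theta,\Pi]-\eps[[\Omega,\Pi],\Pi]\big\|^2,\qquad
\Psi(M):=\|[\Omega,M]\|^2+\tau(\Lambda M).
\end{equation}
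On the set $0\preceq M\preceq I$, the function $\Psi$ is $O(1)$, and it is $O(1)$-Lipschitz with respect to $\|\cdot\|$.

Let $\Pi_0$ be block diagonal, with blocks $0\preceq P_j\preceq I$. The $(j,k)$ block of $[\Omega,\Pi_0]$ is $\Omega_{jk}(P_k-P_j)$, so
\begin{equation}\label{PsiPhi}
\Psi(\Pi_0)=2\sum_j(\deg j)\,\tau(P_j^2)-2\sum_{j\sim k}\tau(P_jP_k)+\sum_j(2-2\deg j)\,\tau(P_j)\le2\Phi(P_1,\dots,P_\nu).
\end{equation}
Equality holds if the $P_j$ are projections.

For the upper bound in (\ref{supF}), we may assume $F(\Pi)\ge0$. Then (\ref{square}) gives $\|[\Theta,\Pi]\|=O(\eps)$. The $(j,k)$ block of $[\Theta,\Pi]$ is $(j-k)\Pi_{jk}$, so $\Pi$ is within $O(\eps)$ of its block-diagonal part $\Pi_0$. By (\ref{square}) and (\ref{PsiPhi}),
\[
F(\Pi)\le\eps^2\Psi(\Pi_0)+O(\eps^3)\le2\eps^2\alpha(\Gamma)+O(\eps^3).
\]

For the lower bound, take projections $P_j$ with $\Phi\ge\alpha(\Gamma)-\eps$, and form $\Pi_0$ from them. Let $M$ have blocks $M_{jk}=(P_k-P_j)/|j-k|$ for $j\sim k$, and zero blocks elsewhere. Then $M^T=-M$, $\|M\|_{\rm op}=O(1)$ and $[\Theta,M]=[\Omega,\Pi_0]$. The matrix
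\[
\Pi=e^{\eps M}\Pi_0e^{-\eps M}=\Pi_0+\eps[M,\Pi_0]+O(\eps^2)
\]
is a projection. Since $\Theta$ commutes with $\Pi_0$,
\[
[\Theta,\Pi]=\eps[[\Theta,M],\Pi_0]+O(\eps^2)=\eps[[\Omega,\Pi],\Pi]+O(\eps^2).
\]
The square subtracted in (\ref{square}) is thus $O(\eps^4)$, while $\Psi(\Pi)\ge2\alpha(\Gamma)-O(\eps)$. This proves (\ref{supF}). With $K=\Pi$ and $L=I-\Pi'$, eq.\ (\ref{toF}) now gives the second assertion of the lemma.

\emph{General $K$ and $L$.} Let $\delta=\|K\Sigma L\|$, and let $\Pi$ be the spectral projection of $K$ for the eigenvalues larger than $\sqrt\delta$. Then $K\preceq\Pi+\sqrt\delta I$. Multiplying $K\Sigma L$ by the inverse of $K$ on the range of $\Pi$ gives $\|\Pi\Sigma L\|\le\sqrt\delta$.

Since $\Sigma\succeq I$, the factor $\Sigma J(J^T\Sigma^2J)^{-1}$ in (\ref{Piprime}) has operator norm at most one. Hence $\|\Pi'L\|\le\|\Pi\Sigma L\|\le\sqrt\delta$. It follows that $L$ is within $2\sqrt\delta$ of $(I-\Pi')L(I-\Pi')$, and the latter is $\preceq I-\Pi'$. As $A,B\succeq0$,
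\[
\tau(A(I-K))+\tau(B(I-L))\ge\tau(A(I-\Pi))+\tau(B\Pi')-O(\sqrt\delta).
\]
Eqs.\ (\ref{toF}) and (\ref{supF}) complete the proof.

\subsection{Proof of Lemma \ref{gauss}}

Let $\mu=\E\{\tbX|\bU\}$ and $\mu'=\E\{\tbY|\bV\}$, and put
\[
K=\E\{\mu\mu^T\},\qquad L=\E\{\mu'\mu'^T\},\qquad N=\E\{\mu\mu'^T\}.
\]
Then $0\preceq K,L\preceq I$ and $\|N\|_{\rm op}\le1$. Conditional means minimize quadratic distortion, so the distortion is at least $\tau(A(I-K))+\tau(B(I-L))$. It remains to bound $\|K\Sigma L\|$.

We first compare $N$ with $\rho K\Sigma L$. For unit vectors $a,b$, let $\xi=\E\{a^T\mu|\tbX\}$ and $\xi'=\E\{b^T\mu'|\tbY\}$. By the Markov chain, $a^TNb=\E\{\xi\xi'\}$. Both functions have mean zero and $L^2$ norm at most one. Their vectors of first-degree Hermite coefficients are $\E\{\tbX\xi\}=Ka$ and $\E\{\tbY\xi'\}=Lb$.

The $\nu n$ pairs of corresponding scalar coordinates of $\tbX$ and $\tbY$ are independent, with correlations $\rho\Sigma_{jj}\le2\rho$. In the Hermite expansion of $\E\{\xi\xi'\}$, degree one therefore contributes $\rho a^TK\Sigma Lb$. By Cauchy--Schwarz, all higher degrees together contribute at most $4\rho^2$ in absolute value. Thus
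\begin{equation}\label{hermite}
\|N-\rho K\Sigma L\|_{\rm op}\le4\rho^2 .
\end{equation}

Next we bound $N$. Let $\E_0$ denote expectation when $(\tbX,\bU)$ and $(\tbY,\bV)$ keep their laws but are made independent. Jensen's inequality and a Gaussian integral give
\[
\E_0\,e^{\mu^TN\mu'/2}\le\E_0\,e^{\tbX^TN\tbY/2}=\det(I-NN^T/4)^{-1/2}\le e^{\tr(NN^T)/4}.
\]
By the Donsker--Varadhan inequality,
\[
I(\bU;\bV)\ge\tfrac12\E\{\mu^TN\mu'\}-\tfrac14\tr(NN^T)=\tfrac n4\|N\|^2 .
\]
Together with (\ref{hermite}), this yields
\[
\|K\Sigma L\|\le4\sqrt\nu\,\rho+\frac2\rho\sqrt{I(\bU;\bV)/n}.
\]
Since $\sqrt\rho=\eps^6$, the result follows from Lemma \ref{subspace}.

\subsection{Proof of Lemma \ref{simulate}}

\emph{The finite source.} For $x\in\cG$, let $c_x=x+[0,\ell^{-2})^\nu$. Define a quantizer $q$ by $q(z)=x$ for $z\in c_x$, and $q(z)=0$ for $z$ outside the box $[-\ell,\ell)^\nu$. For any centered Gaussian vector $G$ with covariance $\preceq I$,
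\begin{equation}\label{quant}
\E|G-q(G)|^2\le\nu\ell^{-4}+\ell^{-2}\,\E|G|^4=O(\ell^{-2}).
\end{equation}
Let $\varphi$ be the density of $(\tX,\tY)$, let $P^q$ be the law of $(q(\tX),q(\tY))$, and put $w(x,y)=\ell^{-4\nu}\varphi(x,y)$. Since $|\nabla\ln\varphi(z)|=O(|z|)$, we have $\varphi=(1+O(1/\ell))\varphi(x,y)$ throughout $c_x\times c_y$. We claim that
\begin{equation}\label{Pq}
P^q(x,y)=(1+O(1/\ell))\,w(x,y)\qquad\text{for all }x,y\in\cG .
\end{equation}

Only the mass coming from outside the box needs checking. Given any value of $\tY$ in the box, the coordinates of $\tX$ are independent, with means at most $2\rho\ell$ in absolute value and variances in $[1/2,1]$. Thus $\tX$ leaves the box with conditional probability at most $2\nu e^{-\ell^2/8}$. It falls in $c_0$ with conditional probability at least
\[
\ell^{-2\nu}(2\pi)^{-\nu/2}e^{-\nu(1+2\rho\ell)^2}\ge\ell^{-2\nu}(2\pi)^{-\nu/2}e^{-2\nu-\ell^2/32}.
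\]
The ratio of the first probability to the second is $O(1/\ell)$, and the same holds with the sources exchanged. The probability that both leave the box is at most $2\nu e^{-\ell^2/2}=O(w(0,0)/\ell)$. This proves (\ref{Pq}).

Approximate each $w(x,y)$ by a positive rational with relative error at most $1/\ell$, and normalize to obtain $P_{X'Y'}$. There is then a number $\theta=O(1/\ell)$ in $(0,1)$ such that
\[
(1-\theta)P^q\le P_{X'Y'}\le2P^q\qquad\text{and}\qquad\varphi_0\le\varphi,
\]
where $\varphi_0$ equals $(1-\theta)\ell^{4\nu}P_{X'Y'}(x,y)$ on each $c_x\times c_y$, and zero elsewhere. In particular, $X'$ and $Y'$ have fourth moments $O(1)$.

In both simulations below, $\Pr\{W\ne0\}=\theta$. By Cauchy--Schwarz, this event contributes $O(\sqrt\theta)=O(\ell^{-1/2})$ to the mean square error. The event $W=0$ will contribute $O(\ell^{-2})$.

\emph{From the Gaussian source to the finite one.} When $W=0$, the terminals output $q(\tX)$ and $q(\tY)$. Otherwise, $W$ is a pair drawn from $[P_{X'Y'}-(1-\theta)P^q]/\theta$, and they output its two components. The output law is $P_{X'Y'}$, and $H(W)\le h(\theta)+2\theta\ln|\cG|=O(\ell^{-1/2})$.

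\emph{From the finite source to the Gaussian one.} We decompose $\varphi-\varphi_0$ dyadically, following an idea of Li and El Gamal \cite{LE}. For $k\ge1$, partition $\R^{2\nu}$ into the grid cubes of side $2^{-k}\ell^{-2}$. On each cube, let $\varphi_k$ be the infimum of $\varphi$ over that cube. Then $\varphi_0\le\varphi_1\le\varphi_2\le\cdots$. The supremum of $|\nabla\varphi|$ over the ball of radius $\sqrt{2\nu}$ about $z$ has integral $O(1)$ in $z$, so
\[
\int(\varphi-\varphi_k)=O(2^{-k}\ell^{-2}).
\]

Let $W=0$ with probability $1-\theta$. For each cube $c$ of level $k$, let $W=(k,c)$ with probability $\int_c(\varphi_k-\varphi_{k-1})$. If $W=0$, the terminals draw uniform points of $c_{X'}$ and $c_{Y'}$. If $W=(k,c)$, with $c=c'\times c''$, they draw uniform points of $c'$ and $c''$. The output pair $G\in\R^{2\nu}$ has density $\varphi_0+\sum_k(\varphi_k-\varphi_{k-1})=\varphi$.

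Level $k$ has probability $p_k=O(2^{-k}/\ell)$. A nonzero $W$ is specified by $k$, by the unit grid cube containing $c$, and by the position of $c$ in it. This gives a prefix code of length $O(k+\ln\ell+|G|)$. Therefore, by Cauchy--Schwarz,
\[
H(W)\le h(\theta)+O\Big(\sum_kp_k(k+\ln\ell)+\sqrt{\theta\,\E|G|^2}\Big)=O(\ell^{-1/2}).
\]

\subsection{Proof of Theorem \ref{main}}

Compute $\Gamma$, $\alpha_0$ and $\kappa$ by Lemma \ref{graph}. For a small rational $\eps$, to be fixed at the end, form (\ref{data}) and set
\[
r=\rho^4/4,\qquad \eta=r/\beta .
\]
Choose $\ell\ge1/\eta$ so large that Lemma \ref{simulate} gives $\eta$-simulations. Let $Z$ be an independent bit of rational bias with $\eta<H(Z)<2\eta$. The first instance is
\[
X=(X',Z),\quad Y=(Y',Z),\quad \cU=\cV=\cG,\quad d_X(x,u)=|x'-u|_A^2,\quad d_Y(y,v)=|y'-v|_B^2 .
\]
Write $D(\cdot)$ for its distortion function, and $D'(\cdot)$ for that of the instance without $Z$.

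We will use the following consequence of the triangle inequality in $L^2$. If sources and reconstructions are moved by $O(\eta)$ in mean square per letter, then $\sqrt{\bar d}$ changes by $O(\sqrt\eta)$. A distortion of size $O(1)$ thus changes by $O(\sqrt\eta)=O(\eps^6)$. Note that $D_\Gamma=O(1)$.

\emph{Upper bounds.} Take $n$, $K$ and $L$ from the second assertion of Lemma \ref{subspace}. From $(\bX',\bY')$ and a shared sequence $\bW$, the terminals simulate $(\tbX,\tbY)$ letter by letter. The vectors $K\tbX$ and $L\tbY$ are jointly Gaussian with cross-covariance $\rho K\Sigma L=0$, so they are independent. Their distortion relative to $(\tbX,\tbY)$ is at most $D_\Gamma+O(\eps^6)$.

Apply $q$ to each of their letters to obtain $\bU,\bV\in\cG^n$, which are still independent. Each letter had covariance $\preceq I$, so (\ref{quant}) applies. The distortion of $(\bU,\bV)$ relative to $(\bX',\bY')$ is therefore at most $D_\Gamma+O(\eps^6)$. Since $H(W)\le\eta<H(Z)$, Lemma \ref{spare} gives
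\begin{equation}\label{up1}
D(0)\le D_\Gamma+O(\eps^6).
\end{equation}

Given any value of $\bW$, the same $(\bU,\bV)$ is a local pair for the second instance. Moreover, $I(\bU;\bV|\bW)\le I(\bU;\bV)+H(\bW)\le n\eta$. Concatenate these local pairs, in proportions that approximate the law of $\bW$. Lemma \ref{multi} then gives
\begin{equation}\label{up2}
D'(\eta)\le D_\Gamma+O(\eps^6).
\end{equation}

\emph{Lower bound.} Consider any local pair for the first instance, of any order $n$, with $I(\bU;\bV)\le2rn$. Realize $(\bX',\bY')$ by simulation from $(\tbX,\tbY)$, with shared sequence $\bW$. Then $C=(\bW,\bZ)$ is independent of $(\tbX,\tbY)$, and
\[
I(\bU;\bV|C)\le I(\bU;\bV)+H(C)\le(2r+3\eta)n\le\rho^4n .
\]
Given each value of $C$, we have $\bU\to\tbX\to\tbY\to\bV$. Apply Lemma \ref{gauss} conditionally, and average using the concavity of $t^{1/4}$. Since $\rho^{-1/2}(\rho^4)^{1/4}=\eps^6$, the distortion relative to $(\tbX,\tbY)$ is at least $D_\Gamma-O(\eps^6)$. The same then holds relative to $(\bX',\bY')$. A local pair for the second instance is also one for the first, so Lemma \ref{multi} gives
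\begin{equation}\label{low}
D'(r)\ge D(r)\ge D_\Gamma-O(\eps^6).
\end{equation}

\emph{Choice of $\eps$.} Compute from $\nu$ a positive integer $c$ such that the error terms in (\ref{up1})--(\ref{low}) are at most $c\eps^6$. Take a small rational $\eps\le\kappa/(2c)$, and put
\[
D^*=\tr A-2\eps^5\alpha_0+c\eps^6,\qquad \Delta=\kappa\eps^5 .
\]
If the machine halts, then $\alpha(\Gamma)=\alpha_0$, so both $D(0)$ and $D'(r/\beta)$ are at most $D^*$. Otherwise, $\alpha(\Gamma)\le\alpha_0-\kappa$, and
\[
D'(r)\ge D(r)\ge D^*+2\kappa\eps^5-2c\eps^6\ge D^*+\Delta .
\]

\subsection{Proof of Theorem \ref{single}}

\emph{Lower bound.} We combine wringing, as in \cite{Ahl}, with the embedding argument of Raz \cite{Raz} and Holenstein \cite{Hol}. Constants in $O(\cdot)$ now depend on the instance. Let $(\bU,\bV)$ be a deterministic local pair with $I(\bU;\bV)\le\delta^2n$, where $0<\delta<1$. For every permutation $\sigma$ of the coordinates, the chain rule gives
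\[
I(\bU;\bV)\ge\sum_{k=1}^{\lceil\delta n\rceil}I\big(U_{\sigma(k)};V_{\sigma(k)}\,\big|\,(U_{\sigma(j)},V_{\sigma(j)})_{j<k}\big).
\]
Averaging over $\sigma$, we find a set $\mathcal J$ of at most $\delta n$ coordinates such that $T=(U_j,V_j)_{j\in\mathcal J}$ satisfies
\begin{equation}\label{wring}
\frac1n\sum_iI(U_i;V_i|T)\le\delta,\qquad H(T)=O(\delta n).
\end{equation}
Here the terms with $i\in\mathcal J$ vanish.

For each $j$, toss an independent fair coin. Let $R_j$ consist of its outcome and, accordingly, of $X_j$ or $Y_j$. Put $S_i=(R_j)_{j\ne i}$. The pairs $(X_i,Y_i)$ are independent, and remain so given $R^n$. Hence both $\sum_iI(X_i,Y_i;T)$ and $\sum_iI(X_i,Y_i;T|R^n)$ are at most $H(T)$. Since $S_i$ is independent of $(X_i,Y_i)$,
\begin{align*}
2I(X_i,Y_i;T|R^n)&=I(Y_i;T,S_i|X_i)+I(X_i;T,S_i|Y_i)\\
&\ge I(Y_i;S_i|X_i,T)+I(X_i;S_i|Y_i,T).
\end{align*}
Let $i$ be uniform and $(x,y,t)\sim P_{X_iY_iT}$. By the inequalities of Pinsker and Jensen, each of
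\begin{equation}\label{three}
\TV(P_{X_iY_i|t},P_{XY}),\qquad \TV(P_{S_i|x,y,t},P_{S_i|x,t}),\qquad \TV(P_{S_i|x,y,t},P_{S_i|y,t})
\end{equation}
has mean $O(\sqrt\delta)$.

The event $\{T=t\}$ is a product set in $\mathcal X^n\times\mathcal Y^n$. Given $(X_i,Y_i,S_i)=(x,y,s)$, the sequences $\bX$ and $\bY$ are independent, with laws that depend only on $(x,s)$ and $(y,s)$, respectively. Consequently,
\begin{equation}\label{factor}
P_{U_iV_i|x,y,s,t}=P_{U_i|x,s,t}\times P_{V_i|y,s,t}.
\end{equation}

We now use correlated sampling \cite{Hol}: with shared randomness, terminals that hold distributions $p$ and $p'$ on a finite set can draw $s\sim p$ and $s'\sim p'$ with $\Pr\{s\ne s'\}\le2\TV(p,p')$. Fix $(i,t)$. On input $(x,y)\sim P_{XY}$, let the terminals draw $s\sim P_{S_i|x,t}$ and $s'\sim P_{S_i|y,t}$ in this way. They then draw $u\sim P_{U_i|x,s,t}$ and $v\sim P_{V_i|y,s',t}$. Undefined conditional laws are chosen arbitrarily.

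The resulting law $Q^{i,t}$ of $(x,y,u,v)$ belongs to $\mathcal L$. By (\ref{three}) and (\ref{factor}), its total variation distance from $P_{X_iY_iU_iV_i|t}$ has mean $O(\sqrt\delta)$. Hence its distortion has mean at most $\bar d+O(\sqrt\delta)$. By (\ref{wring}), the quantity $\TV(Q^{i,t}_{UV},Q^{i,t}_U\times Q^{i,t}_V)$ has mean $O(\sqrt\delta)$.

By compactness of $\mathcal L$, for every $\zeta>0$ there is a constant $c_\zeta$ such that
\[
\E_Q\{d_X+d_Y\}+c_\zeta\TV(Q_{UV},Q_U\times Q_V)\ge\Dsh-\zeta\qquad\text{for all }Q\in\mathcal L .
\]
Averaging over $(i,t)$ gives $\bar d\ge\Dsh-\zeta-(1+c_\zeta)O(\sqrt\delta)$. Let $\delta\to0$, apply Lemma \ref{multi}, and then let $\zeta\to0$.

\emph{Equality in case (i).} Take an optimal $(U,V)$ in (\ref{Dsh}). Then $X\to Y\to V$, and $I(X;V)=I(Y;V)$ because $Y$ is a function of $X$. By the covering lemma, there is a function $\bV$ of $\bY$ with $H(\bV)\le n[I(X;V)+o(1)]$, such that the time-averaged law of $(Y_i,V_i)$ tends to $P_{YV}$. The first terminal can compute $\bV$. Let it draw each $U_i$ independently from $P_{U|XV}(\cdot|X_i,V_i)$. This gives a local pair whose time-averaged law tends to $P_{XYUV}$. Moreover,
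\begin{align*}
H(\bU|\bV)&=H(\bX|\bV)+H(\bU|\bX,\bV)-H(\bX|\bU,\bV)\\
&\ge n[H(X|V)+H(U|X,V)-H(X|U,V)-o(1)]=n[H(U|V)-o(1)].
\end{align*}
Since $H(U|V)=H(U)$ and $H(\bU)\le n[H(U)+o(1)]$, we get $I(\bU;\bV)=o(n)$. Lemma \ref{multi} gives $D(0)\le\Dsh$.

\emph{Equality in case (ii).} In an optimal solution of (\ref{Dsh}), absorb $Z$ into $W$, so that $W$ selects a pair of maps acting on $X'$ and $Y'$. With $P_{UV}$ held fixed, the choice of the law of $W$ is a linear program with $|\cU||\cV|$ equality constraints. It has an optimal solution supported on at most $|\cU||\cV|$ points. Then $H(W)<H(Z)$, and Lemma \ref{spare} applies with $n=1$.

\subsection{Proof of Proposition \ref{binary}}

For a local pair of order one, write $\E\{U|X\}=a_0+a_1X$ and $\E\{V|Y\}=b_0+b_1Y$. The covariance of $U$ and $V$ is $\lambda a_1b_1$. Independence forces $a_1=0$ or $b_1=0$, and then one of the two distortions equals $1/2$. Taking $U=X$ and $V$ constant shows that $D_1=1/2$.

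For $n=3$, let $\bU=(M,M,M)$, where $M=\frac12(X_1+X_2+X_3-X_1X_2X_3)$ is the majority. Its distortion is $1/4$. We have
\[
\E\{M|\bY\}=\tfrac\lambda2(Y_1+Y_2+Y_3-\lambda^2Y_1Y_2Y_3).
\]
This has the sign of the majority of $\bY$. Its magnitude is $\frac\lambda2(3-\lambda^2)$ if all three entries of $\bY$ agree, and $\frac\lambda2(1+\lambda^2)$ otherwise.

Obtain $\bV$ from $\bY$ as follows. If all entries agree, flip two of them, chosen uniformly. Otherwise, with probability $p=2\lambda^2/[3(1+\lambda^2)]$, flip one of the two majority entries, chosen uniformly. Then $\bV$ is never constant.

A nonconstant vector $\boldsymbol v$ arises from itself with probability $1-p$. It arises from each of two nonconstant vectors of the opposite majority with probability $p/2$, and from the constant vector of the opposite majority with probability $1/3$. Hence
\[
\E\{M\,1\{\bV=\boldsymbol v\}\}=\pm\frac\lambda{16}\Big[(1-2p)(1+\lambda^2)-\frac{3-\lambda^2}3\Big]=0 .
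\]
So $M$ is uniform given $\bV$, and $\bU$ is independent of $\bV$. The distortion of $\bV$ is
\[
\frac13\Big(\frac14\cdot2+\frac34\,p\Big)=\frac16+\frac{\lambda^2}{6(1+\lambda^2)} .
\]
Adding $1/4$ gives the stated bound, which is below $1/2$ because $\lambda<1$.

\end{document}
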